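\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\realdist}{\pi_{\rm real}}
\newcommand{\gendist}{\pi_{\rm gen}}
\newcommand{\ens}{\mathrm{ens}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\geo}{\bar{\mathcal{E}}}
\newcommand{\rec}{\mathcal{R}_\eta}
\newcommand{\info}{\mathcal{I}}
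\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Reconstructing Unseen Images with Diffusion ODEs:\\
A Sharp Threshold in the Number of Training Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion reconstruction inverts an image to noise and regenerates it by solving the probability flow ODE.
Its failures have been attributed to instability, which arises when the generation distribution is concentrated near a sparse training set.
We ask how many training images remove the problem when they and the image to be reconstructed are drawn from the same distribution.
We answer this for the Gaussian mixture centered at the training images.
First, inversion generalizes even when generation memorizes: for mixtures of log-concave distributions, the inverted noise of an unseen image becomes independent of the training set as the sample size and the dimension grow, at any relative rate.
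Second, the dependence on the training set survives in the Jacobian.
The logarithm of the instability coefficient exceeds that of the averaged model by the integrated variance of the denoiser across training sets.
Third, if this variance does not vanish and the data have a regular density, a vanishing random perturbation of the inverted noise causes a reconstruction error of order one.
For regular log-concave data we deduce a sharp threshold for robust reconstruction, at an explicit number of training images that is exponential in the dimension.
Below the threshold the perturbed noise still determines the image, and an explicit decoder that has never seen the training set recovers it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many uses of diffusion models begin by running the probability flow ODE (PF-ODE) from a given image to noise, and later run it back~\citep{ddim,song,edict}.
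The given image is usually not one on which the model was trained.
\citet{source} observed that this round trip can fail badly, and traced the failure to the \emph{instability} of the generation mapping.
In their model, the generation distribution $\gendist$ is concentrated near $m$ training images, while the image to be reconstructed comes from a distribution $\realdist$ spread over the cube $[0,1]^n$.
They measure instability by the geometric average of the singular values of the Jacobian.
Their analysis keeps $m$ bounded and assumes no relation between the training images and $\realdist$.

Training images are, however, samples of $\realdist$, and one can collect more of them.
This suggests a question: \emph{how many training images are needed before an unseen image can be reconstructed robustly?}
We take $\gendist$ to be the mixture of Gaussians of width $w$ centered at $m$ independent samples of $\realdist$.
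We call reconstruction robust if it survives a small random perturbation of the inverted noise.
The two halves of the round trip turn out to need very different amounts of data.
\begin{enumerate}[leftmargin=2em,itemsep=0ex]
\item \emph{Inversion needs only $m\to\infty$.}
In high dimension, the inverted noise of an unseen image is close to the one produced by the denoiser averaged over all training sets (Theorem~\ref{thm:inv}).
This holds even when the denoiser itself fluctuates by order one per pixel.
\item \emph{The fluctuations reappear as instability.}
The instability coefficient is that of the averaged model times $\exp((V+o(1))/w^2)$, where $V$ is the variance of the denoiser across training sets, integrated along the trajectory (Theorem~\ref{thm:geo}).
If $V$ does not vanish, reconstruction is not robust (Theorem~\ref{thm:fail}).
\item \emph{Regeneration needs exponentially many images.}
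For regular log-concave data, robustness at an image $x$ sets in when $\log m$ crosses an explicit relative entropy $\info(x)$, within a window of width $o(n)$ (Theorem~\ref{thm:main}).
For uniform data, the critical $m$ is $(\Theta(1)/w)^n$.
\end{enumerate}

\myparagraph{Mechanism of the failure.}
Inversion moves away from whichever training image currently dominates the posterior.
It is therefore driven toward places where many training images compete, and their individual effects average out.
On large scales, the inversion mapping looks like that of the averaged model.
On small scales, it compresses volume by a further factor $\exp(-nV/w^2)$.
These two facts are compatible only if \emph{the inverted noises of real images fill an exponentially small fraction of the region over which they are spread}.
A small random perturbation lands in the rest of that region, and the generator sends it to a different image.

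\myparagraph{Main organization.}
Section~\ref{sec:prelim} sets up the model.
Section~\ref{sec:variance} identifies the inverted noise and the instability coefficient of an unseen image.
Section~\ref{sec:analysis} turns these results into a criterion for failure, and then into the sharp threshold.
All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Diffusion models on a finite training set}
\label{subsec:model}

Let $\realdist$ be a probability measure on $K=[0,1]^n$, and let $S=(X_1,\dots,X_m)$ consist of independent samples from it.
For a width $0<w\le1$, put
\[
\gendist=\frac1m\sum_{i=1}^m\mathcal N(X_i,w^2I).
\]
This is the mixture of Gaussian neighbors of~\citep{source}, with equal weights and widths, and with each neighborhood shrunk to its training image.
Let $G_S$ be the generation mapping of the flow matching PF-ODE~\citep{lipman,liu} from $\mathcal N(0,I)$ to $\gendist$, and let $T_S=G_S^{-1}$ be the inversion mapping.

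We use coordinates in which the velocity is the denoiser.
For $y\in\R^n$ and $s\in[0,1]$, let $h_{y,s}(a)=\frac12\|y-sa\|^2$.
A probability measure $\nu$ on $K$ has the \emph{potential} and \emph{posterior}
\begin{equation}\label{eq:potential}
\Phi_\nu(y,s)=-w^2\log\int e^{-h_{y,s}/w^2}\,d\nu,
\qquad
Q^\nu_{y,s}(da)\propto e^{-h_{y,s}(a)/w^2}\,\nu(da).
\end{equation}
The \emph{denoiser} $D_\nu(y,s)\in K$ is the mean of $Q^\nu_{y,s}$.
We use the index $S$ when $\nu$ is the empirical measure of $S$, and the index $\pop$ when $\nu=\realdist$.
After a change of variables (Appendix~\ref{app:flows}), the PF-ODE reads
\begin{equation}\label{eq:ode}
\frac{dy_s}{ds}=D(y_s,s),\qquad y_1=x,\qquad y_0=wz,
\end{equation}
with $D=D_S$. Here $x$ is the image and $z$ is the noise.

\begin{definition}[Ensemble and population mappings]
The \emph{ensemble denoiser} is $D_\ens(y,s)=\E_S D_S(y,s)$, where $m$ is fixed.
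For $\bullet\in\{S,\ens,\pop\}$, let $y^\bullet_s$ be the solution of~\eqref{eq:ode} with $D=D_\bullet$ and $y_1=x$.
We put $T_\bullet(x)=y_0^\bullet/w$ and $G_\bullet=T_\bullet^{-1}$.
\end{definition}

\subsection{Instability and reconstruction error}

Following~\citep{source}, we measure the instability at an image $x$ by the geometric average of the singular values of the Jacobian of the generation mapping:
\[
\geo_\bullet(x)=\big|\det J_{G_\bullet}(T_\bullet(x))\big|^{1/n}.
\]

\begin{definition}[Reconstruction error under perturbation]
Let $X\sim\realdist$ and $\zeta\sim\mathcal N(0,I)$ be independent of each other and of $S$. For $\eta>0$, put
\[
\rec=\frac1{\sqrt n}\big\|G_S\big(T_S(X)+\eta\zeta\big)-X\big\|.
\]
\end{definition}

Both ODEs are solved exactly, so $\eta\zeta$ is the only source of error.
Throughout, $m\ge16$, $n\ge3$, and
\[
\eps=\frac{\log\log m}{\log m}+\frac{\log^2n}{n}.
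\]
Thus $\eps\to0$ whenever $m,n\to\infty$. In the statements, $C$ denotes an absolute constant.

\section{Denoiser variance and its effect on instability}
\label{sec:variance}

We first show that the training set leaves almost no trace in the inverted noise, and then compute the trace that it leaves in the Jacobian.

\subsection{The inverted noise forgets the training set}

\begin{assumption}[$\realdist$ -- Log-concave mixture]\label{as:mix}
$\realdist$ is a mixture of log-concave probability measures on $K$, each of weight at least $m^{-1/2}$.
\end{assumption}

The components may have any covariance, and may be supported on affine subspaces of any dimension.

\begin{theorem}[Inversion generalizes]\label{thm:inv}
Under Assumption~\ref{as:mix}, for every $x\in K$ and every $0<w\le1$,
\[
\frac{w^2}{n}\,\E\,\|T_S(x)-T_\ens(x)\|^2\le C\eps .
\]
\end{theorem}

The normalization is the natural one.
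By~\eqref{eq:ode}, $wT_S(x)$ is $x$ minus a convex combination of training images, so the trivial bound on the left side is $1$.
The theorem does not come from closeness of $D_S$ to $D_\ens$.
When the training set is sparse, $D_S$ at a fixed point is dominated by a few training images, and it changes by order $\sqrt n$ when $S$ is redrawn (Corollary~\ref{cor:sparse}).

\subsection{Variance across training sets becomes instability}

\begin{definition}[Integrated denoiser variance]
Let $\sigma^2(y,s)=\E_S\|D_S(y,s)-D_\ens(y,s)\|^2$. For $x\in K$, put
\[
V(x)=\frac1n\int_0^1 s\,\sigma^2(y^\ens_s,s)\,ds .
\]
\end{definition}

\begin{theorem}[Instability at an unseen image]\label{thm:geo}
Under Assumption~\ref{as:mix}, for every $x\in K$ and every $0<w\le1$, we have $\geo_\ens(x)\ge w$ and
\[
\E\,\Big|\,w^2\log\frac{\geo_S(x)}{\geo_\ens(x)}-V(x)\Big|\le C\sqrt\eps .
\]
\end{theorem}

So $T_S(x)$ is close to $T_\ens(x)$, while the two Jacobian determinants differ by a factor $\exp(-n(V(x)+o(1))/w^2)$.
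The next section shows that this discrepancy is what breaks reconstruction.

\section{Probabilistic guarantees on the failure and success of reconstruction}
\label{sec:analysis}

Section~\ref{subsec:fail} gives a general criterion for failure.
Section~\ref{subsec:setting} specializes to log-concave data, for which the limiting flow is explicit.
Section~\ref{subsec:threshold} states the threshold.

\subsection{A probability bound for failure}
\label{subsec:fail}

The real distribution in~\citep{source} has a positive continuous density on the cube. We use a quantitative form of this condition.

\begin{assumption}[$\realdist$ -- Regular density]\label{as:lip}
$\realdist$ has a positive density $p$ on $K$, and $\log p$ is $L\sqrt n$-Lipschitz on $K$, where $L\ge1$.
\end{assumption}

It suffices that each partial derivative of $\log p$ be bounded by $L$.

\begin{theorem}[Denoiser variance forces failure]\label{thm:fail}
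Under Assumptions~\ref{as:mix} and~\ref{as:lip}, for all $w,v\in(0,1]$ and $\eta>0$,
\[
\Prob\Big(V(X)\ge v\ \text{ and }\ \rec\le\Big(\frac{v}{20L}\Big)^{3/2}\Big)
\le\frac Cv\Big(\sqrt\eps+\frac{\eps}{\eta^2}\Big).
\]
If $T_S(X)$ in the definition of $\rec$ is replaced by any $\hat z=\hat z(S,X)$ with $\frac{w^2}n\E\|\hat z-T_S(X)\|^2\le\eps'$, the bound holds with $(\eps+\eps')/\eta^2$ in place of $\eps/\eta^2$.
\end{theorem}

The lower bound on the error does not depend on $\eta$.
When $m$ is exponential in $n$, it applies as soon as $\eta\sqrt n\gg\log n$.
A random perturbation of total length slightly above $\log n$ then moves the reconstructed image by order $\sqrt n$.
The next result shows that sparse models always meet the criterion.

\begin{corollary}[Sparse models]\label{cor:sparse}
For all $\alpha>0$ and $L\ge1$ there are $w_0,v,c>0$ with the following property.
Under Assumptions~\ref{as:mix} and~\ref{as:lip}, if $m\le e^{\alpha n}$ and $w\le w_0$, then $V(x)\ge v$ for every $x\in K$.
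Consequently, as $m,n\to\infty$ with $\eta^2/\eps\to\infty$,
\[
\Prob\Big(\geo_S(X)\ge w\,e^{v/(2w^2)}\ \text{ and }\ \rec\ge c\Big)\to1,
\]
uniformly in $w\le w_0$.
\end{corollary}

In particular, if $w\to0$, then $\geo_S(X)$ exceeds every fixed level with probability tending to one.
This is the conclusion that~\citep{source} states for bounded $m$. Here it is obtained, by a different argument, for sampled training sets of up to exponential size.

\subsection{Setting for a sharp analysis}
\label{subsec:setting}

To isolate the effect of the sample size, we now take data for which the population generator is stable.

\begin{assumption}[$\realdist$ -- Log-concave with bounded tilts]\label{as:lc}
$\realdist$ is log-concave. For all $b\in\R^n$ and $t\ge0$, the probability measure proportional to $e^{\langle b,a\rangle-t\|a\|^2}\realdist(da)$ has covariance at most $LI$.
\end{assumption}

This implies Assumption~\ref{as:mix}.
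Assumptions~\ref{as:lip} and~\ref{as:lc} hold, with $L$ independent of $n$, for the uniform distribution.
They also hold for strongly log-concave priors such as $p(a)\propto\exp(-\sum_{j\sim k}|a_j-a_k|-\|a\|^2)$ on a pixel grid.

\begin{definition}[Tempered flow and posterior information]\label{def:temper}
For $0<\beta\le1$, let $Q^\beta_{y,s}\propto e^{-\beta h_{y,s}/w^2}\realdist$.
Let $D_*(y,s)$ be the mean of $Q^{\beta}_{y,s}$ for the largest $\beta\le1$ with $\KL(Q^\beta_{y,s}\|\realdist)\le\log m$.
Define $T_*$ and $G_*$ from~\eqref{eq:ode} with $D=D_*$.
The \emph{posterior information} of $x\in K$ is
\[
\info(x)=\max_{0\le s\le1}\KL\big(Q^{1}_{y^\pop_s,\,s}\,\big\|\,\realdist\big).
\]
\end{definition}

The tempered denoiser is the population denoiser with its noise level raised until the posterior carries at most $\log m$ nats.
It depends on the training set only through its size. The quantity $\info(x)$ depends on neither.

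\begin{proposition}[The perturbed noise still determines the image]\label{prop:temper}
Under Assumptions~\ref{as:lip} and~\ref{as:lc}, $G_*$ is $\sqrt{eL}$-Lipschitz. For every $x\in K$,
\[
\frac{w^2}n\,\E\|T_S(x)-T_*(x)\|^2\le C\eps,
\qquad
\frac1n\,\E\big\|G_*(T_S(x)+\eta\zeta)-x\big\|^2\le eL\Big(\eta^2+\frac{C\eps}{w^2}\Big).
\]
\end{proposition}

In this setting, a failure of reconstruction is therefore due to the model's own generator, and not to a loss of information in the noise.

\subsection{The asymptotic threshold}
\label{subsec:threshold}

\begin{theorem}[Sharp threshold]\label{thm:main}
Fix $w,\kappa\in(0,1]$ and $L\ge1$, and suppose that Assumptions~\ref{as:lip} and~\ref{as:lc} hold.
Let $m,n\to\infty$ and $\eta\to0$ with $\eta^2/\eps\to\infty$.
There is $c=c(w,\kappa,L)>0$ such that
\begin{align}
\Prob\big(\log m\le\info(X)-\kappa n\ \text{ and }\ \rec\le c\big)&\to0,\label{eq:below}\\
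\Prob\big(\log m\ge\info(X)+\kappa n\ \text{ and }\ \rec>4\sqrt L\,\eta\big)&\to0.\label{eq:above}
\end{align}
\end{theorem}

\begin{corollary}[Independent pixels]\label{cor:product}
Let $\realdist=\nu^{\otimes n}$, where $\nu$ has a fixed log-concave density on $[0,1]$ with Lipschitz logarithm. Fix $w$, and let $m,n,\eta$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0ex]
\item $\info(X)/n$ converges in probability to a constant $\alpha_c>0$.
If $\liminf\frac1n\log m>\alpha_c$, then $\rec\to0$ in probability.
If $\limsup\frac1n\log m<\alpha_c$, then $\Prob(\rec>c)\to1$ for some $c>0$.
\item If $\nu$ is uniform, then $|\alpha_c-\log(1/w)|\le3/2$. If moreover $\log m=o(n)$, then $\geo_S(X)\to w\,e^{1/(24w^2)}$ in probability.
\end{enumerate}
\end{corollary}

\myparagraph{Intuitive explanations.}
The denoiser $D_S$ is an importance sampling estimate of $D_\pop$, and such an estimate needs about $e^{\KL}$ samples~\citep{cd}.
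If $\log m>\info(x)$, there are enough samples along the whole trajectory, and the model inherits the stability of the population flow.
Otherwise a few training images dominate the posterior on part of the trajectory. Then $V(x)$ is positive and Theorem~\ref{thm:fail} applies.
The relevant comparison is thus between $\geo_S$ and $\geo_\ens$, and not between $\geo_S$ and $1$.
For example, take uniform data, $w=1/2$ and $\log m=o(n)$. Then $\geo_S(X)\to e^{1/6}/2<1$, so the generator contracts volume, and yet reconstruction fails with probability tending to one.

\section{Related works}
\label{sec:related}

Deterministic inversion goes back to~\citep{ddim,song}. Reversible solvers~\citep{edict} remove the discretization error of the round trip, but do not address perturbations of the noise.
The instability coefficient, the sparse model and the study of images drawn from outside $\gendist$ are due to \citet{source}.
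Amplification at the boundary between two modes is computed in~\citep{sarkar}.

The closest work on the sample size treats a kernel density estimate as a random energy model~\citep{derrida,benarous}.
\citet{bm} find a glass transition for the estimate at an independent test point. Their replica free entropy is the variational formula~\eqref{eq:star} below.
The related collapse of generative trajectories is studied in~\citep{bbbm}, and information-theoretic transitions of Bayesian denoisers in~\citep{hunt}.
The location of the transition at a \emph{fixed} query point, and the condensation below it, are ideas from this literature and from~\citep{cd}. We prove the versions that we need.
Such results do not describe inversion in the glassy phase, where the denoiser does not concentrate and the query points depend on the training set.
Theorems~\ref{thm:inv}, \ref{thm:geo} and~\ref{thm:fail} cover that phase. To our knowledge, they and the reconstruction threshold are new.

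Networks trained on disjoint data are observed to agree once they stop memorizing~\citep{kadkhodaie,zhang24}.
\citet{wang} explain this for linear denoisers, where a finite sample renormalizes the noise level. Proposition~\ref{prop:temper} is a nonlinear counterpart for inversion, and it holds in the memorizing regime.
The generation mapping is the heat flow map of~\citep{km}, whose stability in Fisher information, relative entropy and Wasserstein distance is proved in~\citep{cpz,cep}.
Those bounds need nearby targets, whereas two independent sparse models are at Wasserstein distance of order $\sqrt n$.

Our proofs use three classical ideas: comparison of convex gradient flows through their energies~\citep{brezis}, leave-one-out stability~\citep{be}, and the relation between information and posterior variance~\citep{gsv}.
The convexity that makes inversion Lipschitz is well known; see, for example,~\citep{ms}.

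\section{Conclusion}

For a Gaussian mixture centered at the training images, the inversion of unseen images becomes independent of the training set long before regeneration becomes robust.
The variance of the denoiser across training sets measures the gap between the two. It equals the excess instability, and it forces reconstruction to fail.
For regular log-concave data, the failure ends at the sharp threshold $\log m=\info(x)+o(n)$.

\myparagraph{Limitations.}
The results concern the exact score of the mixture and make no claim about trained networks.
The failure theorem needs a random perturbation, so it does not cover deterministic solver error alone.
The error $\eps$ decays only logarithmically in $m$, and we do not know whether the condition $\eta^2\gg\eps$ can be weakened.
The threshold is proved for log-concave data; for mixtures we prove only the failure side.

\myparagraph{Broader Impacts.}
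This work is theoretical. It cautions against reading agreement between the inverted noises of two models as evidence that neither has memorized its data.

\appendix

\section{Detailed proofs}
\label{app:proofs}

We write $\mu=\realdist$, and $h=h_{y,s}$ when $(y,s)$ is clear. The posterior weights of the training images are $q_i\propto e^{-h(X_i)/w^2}$. Put
\[
\theta=\max\Big\{\frac{12\log\log m}{\log m},\frac1n\Big\}\le12\eps .
\]
We may assume $\theta\le1/2$. Otherwise $\eps\ge1/24$, and the estimates involving $\eps$ hold trivially once $C$ is large enough. Since $m^{\theta/4}\ge\log^3m$,
\begin{equation}\label{eq:theta}
3m^{-\theta/4}\le\theta^3 .
\end{equation}

\subsection{Basic properties of the flows}
\label{app:flows}

\myparagraph{Change of variables.}
Given the component $i$, the flow matching interpolant at time $t$ has law $\mathcal N((1-t)X_i,\rho_t^2I)$, where $\rho_t^2=(1-t)^2w^2+t^2$. The PF-ODE is therefore
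\[
\dot x_t=-D+\frac{\dot\rho_t}{\rho_t}\big(x_t-(1-t)D\big),
\]
where $D$ is the posterior mean of $X_i$. Equivalently, $\frac d{dt}(x_t/\rho_t)=D\,\frac d{dt}((1-t)/\rho_t)$.
Setting $y=wx_t/\rho_t$ and $s=w(1-t)/\rho_t$ gives~\eqref{eq:ode}.

\myparagraph{Potentials.}
Call $\Phi$ \emph{admissible} if $F=\frac12\|y\|^2-\Phi$ is convex in $y$ and $\nabla_yF=sD$, where $D:\R^n\times(0,1]\to K$ is continuous, and Lipschitz in $y$ uniformly in $s$.
Let $C_\nu$ be the covariance of $Q^\nu_{y,s}$. Differentiating~\eqref{eq:potential} gives
\begin{equation}\label{eq:derivs}
\nabla_y\Phi_\nu=y-sD_\nu,\qquad
\nabla_yD_\nu=\frac{s}{w^2}C_\nu,\qquad
\partial_s\Phi_\nu=-\int\langle y-sa,a\rangle\,Q^\nu_{y,s}(da).
\end{equation}
So $\Phi_S$, $\Phi_\pop$ and $\Phi_\ens:=\E\Phi_S$ are admissible, and their flows are smooth diffeomorphisms.

A trajectory with $y_1\in K$ satisfies $y_s\in\Omega_s:=[s-1,1]^n$. For $y\in\Omega_s$ and $a\in K$ we have $\|y-sa\|\le\sqrt n$, and hence
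\begin{equation}\label{eq:osc}
0\le h\le\frac n2\ \text{ on }K,\qquad \max_Kh-\min_Kh\le sn,\qquad \min_Kh\le\Phi_\nu(y,s)\le\max_Kh .
\end{equation}
For such $y$, let $B_r=\{a\in K:h(a)\le r\}$. By convexity of $h$ and~\eqref{eq:osc}, $(1-\theta)B_r+\theta K\subset B_{r+\theta sn}$.
Every log-concave probability measure $\nu$ on $K$ therefore satisfies
\begin{equation}\label{eq:growth}
\nu(B_{r+\theta sn})\ge\nu(B_r)^{1-\theta}.
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
For an admissible potential, the map $y_1\mapsto y_s$ is $1$-Lipschitz.
If $y^1,y^2$ are trajectories of admissible potentials $\Phi_1,\Phi_2$ with $y^1_1=y^2_1$, then
\begin{align}
\|y^1_s-y^2_s\|&\le\int_s^1\|D_1-D_2\|(y^2_r,r)\,dr,\label{eq:cmp1}\\
\|y^1_s-y^2_s\|^2&\le2\int_s^1\Big[(\Phi_1-\Phi_2)(y^1_r,r)-(\Phi_1-\Phi_2)(y^2_r,r)\Big]\frac{dr}r,\label{eq:cmp2}\\
\|y^1_0-y^2_0\|&\le\|y^1_s-y^2_s\|+s\sqrt n .\label{eq:cmp3}
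\end{align}
\end{lemma}

\begin{proof}
Let $u=y^1-y^2$. Then $-\frac d{ds}\frac12\|u\|^2=-\langle D_1(y^1)-D_2(y^2),u\rangle$.
By convexity, $\langle D_1(y^1)-D_1(y^2),u\rangle\ge0$. This gives~\eqref{eq:cmp1}, and it gives the Lipschitz bound when $D_1=D_2$ and the starting points differ.
Convexity also gives
\[
-s\langle D_1(y^1),u\rangle\le F_1(y^2)-F_1(y^1),\qquad s\langle D_2(y^2),u\rangle\le F_2(y^1)-F_2(y^2).
\]
Adding these and integrating proves~\eqref{eq:cmp2}. Finally, \eqref{eq:cmp3} holds because both velocities lie in $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inv}}

The difficulty is that $y^S_s$ depends on $S$. The next lemma shows that it nevertheless cannot get much farther from $S$ than from a fresh sample.

\begin{lemma}\label{lem:loo}
Under Assumption~\ref{as:mix}, let $S'$ be an independent copy of $S$. For $x\in K$ and $0<s\le1$,
\[
\E\big[\Phi_S(y^S_s,s)-\Phi_{S'}(y^S_s,s)\big]_+\le4\theta sn+w^2\log(1+3/\theta).
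\]
\end{lemma}

\begin{proof}
\emph{Step 1: leaving one image out.}
Add an independent sample $X_0$ to $S$.
Let $y^+$ be the trajectory from $x$ for $(X_0,\dots,X_m)$, with posterior weights $q_0^+,\dots,q^+_m$.
Let $y^i$ be the trajectory from $x$ for the same sample without $X_i$.
Removing $X_i$ changes the denoiser at any point by at most $\sqrt n\,q^+_i$. By~\eqref{eq:cmp1},
\[
\sum_{i=0}^m\|y^i_s-y^+_s\|\le\sqrt n\int_s^1\sum_{i=0}^mq_i^+(y^+_r,r)\,dr\le\sqrt n .
\]
So $\|y^i_s-y^+_s\|\le\theta\sqrt n$ for all but at most $1/\theta$ indices.

Let $W_i(y)=q_i^+(y,s)/(1-q_i^+(y,s))$ and $k=\theta sn/w^2$.
The gradient of $\log W_i$ is $s/w^2$ times a difference of two points of $K$, so its norm is at most $s\sqrt n/w^2$.
For each of the non-exceptional indices,
\[
\min\{1,e^{-k}W_i(y^i_s)\}\le\min\{1,W_i(y^+_s)\}\le2q_i^+(y^+_s,s).
\]
The sum of the left side over all $i$ is thus at most $2+1/\theta\le3/\theta$. By exchangeability, the term $i=0$ has expectation at most $3/(\theta m)$.
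From now on $h=h_{y^S_s,s}$. We have shown that
\begin{equation}\label{eq:A}
\E A\le\frac3\theta,\quad\text{where}\quad
A=m\int\min\{1,e^{-k}W\}\,d\mu,\quad
W(a)=\frac{e^{-h(a)/w^2}}{\sum_{j=1}^me^{-h(X_j)/w^2}} .
\end{equation}

\emph{Step 2: no fresh image is much closer.}
There is an $r$, depending on $S$, such that $\{a\in K:W\ge e^{2k}\}=B_r$ and $\{a\in K:W\ge e^k\}=B_{r+\theta sn}$.
With probability at least $1-\theta$ we have $A\le3/\theta^2$, and then $\mu(B_{r+\theta sn})\le3/(\theta^2m)\le m^{-3/4}$ by~\eqref{eq:theta}.
On this event, each mixture component $\nu$ has $\nu(B_{r+\theta sn})\le m^{-1/4}$. By~\eqref{eq:growth},
\[
\nu(B_r)\le\nu(B_{r+\theta sn})^{1+\theta}\le m^{-\theta/4}\,\nu(B_{r+\theta sn}).
\]
Summing over the components gives $m\mu(B_r)\le3m^{-\theta/4}/\theta^2\le\theta$.
So, with probability at least $1-2\theta$, no point $X_j'$ of $S'$ lies in $B_r$.

\emph{Step 3: conclusion.}
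If no $X_j'$ lies in $B_r$, then at the point $(y^S_s,s)$,
\[
\Phi_S-\Phi_{S'}=w^2\log\sum_jW(X_j')\le2kw^2+w^2\log(1+A'),\qquad A'=\sum_j\min\{1,e^{-k}W(X_j')\}.
\]
Otherwise we use $\Phi_S-\Phi_{S'}\le sn$ from~\eqref{eq:osc}. Since $\E A'=\E A$, the lemma follows from~\eqref{eq:A} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Apply~\eqref{eq:cmp2} to $\Phi_1=\Phi_S$ and $\Phi_2=\Phi_\ens$, and take expectations.
The term evaluated at $y^\ens_r$ has mean zero, because $y^\ens_r$ is deterministic.
The term evaluated at $y^S_r$ is bounded by Lemma~\ref{lem:loo}, because $\Phi_\ens=\E_{S'}\Phi_{S'}$. As $1/\theta\le n$,
\[
\E\|y^S_\theta-y^\ens_\theta\|^2\le8\theta n+2\log(1+3/\theta)\log(1/\theta)\le C\eps n .
\]
Now use~\eqref{eq:cmp3} with $s=\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}}

\begin{proof}
For $\bullet\in\{S,\ens\}$ and $x\in\R^n$, let $\Lambda_\bullet(x)=\Phi_\bullet(x,1)-\frac12\|wT_\bullet(x)\|^2$.
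Since $\Phi_\bullet(y,0)=\frac12\|y\|^2$, this is the increase of $\Phi_\bullet$ along its own trajectory.
By~\eqref{eq:derivs}, $\partial_s\Phi_\nu=-\langle y,D_\nu\rangle+s\|D_\nu\|^2+s\tr C_\nu$. Along the respective trajectories, it follows that
\begin{equation}\label{eq:dPhi}
\frac d{ds}\Phi_\nu=s\tr C_\nu,\qquad
\frac d{ds}\Phi_\ens=s\,\E\tr C_S+s\big(\E\|D_S\|^2-\|D_\ens\|^2\big)=s\,\E\tr C_S+s\sigma^2 .
\end{equation}
The divergences of $D_S$ and $D_\ens$ are $s\tr C_S/w^2$ and $s\,\E\tr C_S/w^2$. They are nonnegative, so $\geo_\ens\ge w$ by Liouville's formula. The same formula and~\eqref{eq:dPhi} give
\begin{equation}\label{eq:liouville}
nw^2\log\frac{\geo_S(x)}w=\Lambda_S(x),\qquad
nw^2\log\frac{\geo_\ens(x)}w=\Lambda_\ens(x)-nV(x).
\end{equation}
For $x\in K$ we have $\|y_0^\bullet\|\le\sqrt n$, so
\begin{equation}\label{eq:Lambda}
\E|\Lambda_S(x)-\Lambda_\ens(x)|\le\E|\Phi_S(x,1)-\Phi_{S'}(x,1)|+\sqrt n\,\E\|y_0^S-y_0^\ens\|\le C\sqrt\eps\,n .
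\end{equation}
Here the first term is bounded by Lemma~\ref{lem:loo} at $s=1$ and the symmetry between $S$ and $S'$, and the second by Theorem~\ref{thm:inv}.
Combining~\eqref{eq:liouville} and~\eqref{eq:Lambda} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

We first show that an injective map cannot expand volume on a likely set while barely moving its points.

\begin{lemma}\label{lem:volume}
Under Assumption~\ref{as:lip}, let $\Psi$ be a diffeomorphism of $\R^n$ and let $0<\rho\le1$.
Suppose that $\|\Psi(x)-x\|\le\rho\sqrt n$ and $|\det J_\Psi(x)|\ge e^{\lambda n}$ on a measurable set $B\subset K$.
Then $\mu(B)\le\exp\big((5L\rho^{2/3}-\lambda)n\big)$.
\end{lemma}

\begin{proof}
Let $u=\rho^{2/3}$, and let $\Pi$ be the Euclidean projection onto $K$.
For $x\in B$ and $y=\Psi(x)$, both $\|x-\Pi y\|$ and $\|y-\Pi y\|$ are at most $\rho\sqrt n$. Changing variables,
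\[
\mu(B)\le e^{(L\rho-\lambda)n}\int_{\R^n}p(\Pi y)\exp\Big(\frac{\rho^2n-\|y-\Pi y\|^2}{u^2}\Big)\,dy .
\]
Let $\gamma$ be the probability measure on $\R$ with density $e^{-\operatorname{dist}(t,[0,1])^2/u^2}/(1+u\sqrt\pi)$, and let $H$ be its distribution function.
Then $H(t)$ is within $u\sqrt\pi/2\le u$ of the projection of $t$ onto $[0,1]$.
Hence $p(\Pi y)\le e^{Lun}p(H(y_1),\dots,H(y_n))$, and the last factor has integral $1$ with respect to $\gamma^{\otimes n}$.
Since $\rho^2/u^2=u$, we obtain $\frac1n\log\mu(B)\le L\rho-\lambda+u+Lu+u\sqrt\pi\le5Lu-\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\rho=(v/(20L))^{3/2}\le v/16$. Let $\mathcal B$ be the set of triples $(S,x,z)$ with $x\in K$ and
\[
V(x)\ge v,\qquad\Lambda_S(x)\ge\Lambda_\ens(x)-vn/4,\qquad\|G_S(z)-x\|\le\rho\sqrt n .
\]
Let $P$ be the law of $(S,X,\hat z+\eta\zeta)$, and let $P'$ be the law of $(S,X,T_\ens(X)+\eta\zeta)$. The first claim of the theorem is the case $\hat z=T_S(X)$, $\eps'=0$.

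To bound $P'(\mathcal B)$, fix $S$ and $\zeta$, and consider the diffeomorphism $\Psi(x)=G_S(T_\ens(x)+\eta\zeta)$.
On the convex set of points within distance $\sqrt n$ of $K$, both $\|\nabla\Phi_S(\cdot,1)\|$ and $\|wT_S\|$ are at most $2\sqrt n$. Moreover $wT_S$ is $1$-Lipschitz. So $\Lambda_S$ is $4\sqrt n$-Lipschitz on that set.
If $(S,x,T_\ens(x)+\eta\zeta)\in\mathcal B$, then~\eqref{eq:liouville} gives
\[
w^2\log\det J_\Psi(x)=\Lambda_S(\Psi(x))-\Lambda_\ens(x)+nV(x)\ge\Big(-4\rho-\frac v4+v\Big)n\ge\frac{vn}2 .
\]
Since $5L\rho^{2/3}=v/4$ and $w\le1$, Lemma~\ref{lem:volume} yields $P'(\mathcal B)\le e^{-vn/(4w^2)}$.

By Theorem~\ref{thm:inv},
\[
\KL(P\|P')=\frac{\E\|\hat z-T_\ens(X)\|^2}{2\eta^2}\le\frac{C(\eps+\eps')n}{w^2\eta^2}.
\]
The data processing inequality gives $P(\mathcal B)\log(1/P'(\mathcal B))\le\KL(P\|P')+\log2$. Hence
\[
P(\mathcal B)\le\frac Cv\Big(\frac{\eps+\eps'}{\eta^2}+\frac1n\Big).
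\]
Finally, the second condition in the definition of $\mathcal B$ fails with probability at most $C\sqrt\eps/v$, by~\eqref{eq:Lambda} and Markov's inequality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sparse}}

From here on Assumption~\ref{as:lip} holds. It implies $p\le e^{Ln}$, because $p\le1$ somewhere in $K$.
For $0<s\le1$ and $y\in\Omega_s$, put $N(r)=\mu(B_r)$ and $r_-=\min_Kh$.
The function $N$ is continuous, so we can choose $r_0\in(r_-,r_-+sn)$ with $N(r_0)=1/m$.
We also use that a ball of radius $\rho\sqrt n$ has volume at most $(2\pi e\rho^2)^{n/2}$.

\begin{lemma}[Condensation]\label{lem:condense}
Suppose that $m\le e^{\alpha n}$, and that for some $\beta\in[0,1)$,
\[
N(r)\le m^{-1}e^{\beta(r-r_0)/w^2}\qquad\text{for all }r\ge r_0 .
\]
Then $\sigma^2(y,s)\ge c\,(1-\beta)^2n$, where $c>0$ depends only on $\alpha$ and $L$.
\end{lemma}

\begin{proof}
Let $h_i=h(X_i)$ and $\Sigma=\sum_i\min\{1,e^{-(h_i-r_0)/w^2}\}$. Then
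\[
\E\Sigma=\frac m{w^2}\int_{r_0}^\infty e^{-(r-r_0)/w^2}N(r)\,dr\le\frac1{1-\beta}.
\]
With probability at least $1-1/e$ we have $\min_ih_i\le r_0$, and in that case $\max_iq_i\ge1/\Sigma$.
By Markov's inequality, $\max_iq_i\ge(1-\beta)/8$ with probability at least $1-1/e-1/8\ge1/2$.

Given $h_1,\dots,h_m$, the weights $q_i$ are fixed, and the $X_i$ are independent with means $f(h_i)$, where $f(r)=\E[X_1\mid h_1=r]$. Therefore
\begin{equation}\label{eq:condvar}
\sigma^2(y,s)\ge\E\sum_iq_i^2\,\|X_i-f(h_i)\|^2 .
\end{equation}
Let $E_\rho=\{a\in K:\|a-f(h(a))\|\le\rho\sqrt n\}$, and use polar coordinates around $y/s$.
The spheres that meet $K$ have radii in an interval of length at most $\sqrt n$. On each of them $h$ is constant, so its intersection with $E_\rho$ lies in one ball of radius $\rho\sqrt n$.
The part of a sphere inside a ball lies on the boundary of a convex subset of that ball, so its area is at most the surface area of the ball.
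Thus $E_\rho$ has volume at most $n\rho^{n-1}(2\pi e)^{n/2}$.
For a small enough $\rho=\rho(\alpha,L)$, this gives $m\mu(E_\rho)\le1/4$.
With probability at least $1/4$, then, no $X_i$ lies in $E_\rho$ and $\max_iq_i\ge(1-\beta)/8$. Now apply~\eqref{eq:condvar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Let $s\ge1/2$ and $y\in\Omega_s$, and let $a_0$ minimize $h$ on $K$.
On $K$ we have $h(a)\ge r_-+\frac{s^2}2\|a-a_0\|^2$, so
\[
\frac1m=N(r_0)\le e^{Ln}\Big(\frac{4\pi e\,(r_0-r_-)}{s^2n}\Big)^{n/2}.
\]
Hence $r_0-r_-\ge c'n$ for some $c'=c'(\alpha,L)>0$.
For $r\ge r_0$, the homothety with center $a_0$ and ratio $\lambda=(r_0-r_-)/(r-r_-)$ maps $B_r$ into $B_{r_0}$, by convexity of $h$. It moves each point by at most $(1-\lambda)\sqrt n$. Thus
\[
N(r)\le\lambda^{-n}e^{L(1-\lambda)n}N(r_0)\le m^{-1}\exp\big((1+L)(r-r_0)/c'\big).
\]
If $w^2\le w_0^2:=c'/(2+2L)$, Lemma~\ref{lem:condense} applies with $\beta=1/2$. Integrating over $s\in[1/2,1]$ gives $V\ge v(\alpha,L)>0$ on $K$.
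The remaining claims follow from Theorems~\ref{thm:geo} and~\ref{thm:fail}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:temper}}

From here on Assumption~\ref{as:lc} also holds.
We use the Brascamp--Lieb inequality~\citep{bl} in the following form. If a probability density on $K$ is a log-concave function times $e^{-t\|a\|^2/2}$ with $t>0$, then $\Var f\le t^{-1}\E\|\nabla f\|^2$ for smooth $f$.
It applies to $Q^\beta_{y,s}$ with $t=\beta s^2/w^2$.

Let $\phi(\beta)=\log\int e^{-\beta h/w^2}d\mu$, and define
\begin{equation}\label{eq:star}
\Phi_*=\sup_{0<\beta\le1}\Phi^\beta,\qquad
\Phi^\beta=-\frac{w^2}\beta\big[\phi(\beta)+(1-\beta)\log m\big].
\end{equation}

\begin{lemma}\label{lem:star}
$\Phi_*$ is admissible, with the denoiser $D_*$ of Definition~\ref{def:temper}.
For $\bullet\in\{*,\pop\}$ and every $s$, the flow map $y_0\mapsto y_s$ of $D_\bullet$ is $\sqrt{eL}/w$-Lipschitz.
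\end{lemma}

\begin{proof}
For $s>0$, the quantity $\KL(Q^\beta_{y,s}\|\mu)=\beta\phi'(\beta)-\phi(\beta)$ increases strictly from $0$ as $\beta$ increases. Also
\[
\partial_\beta\Phi^\beta=\frac{w^2}{\beta^2}\big(\log m-\KL(Q^\beta_{y,s}\|\mu)\big).
\]
So the supremum in~\eqref{eq:star} is attained at the $\beta$ of Definition~\ref{def:temper}, which depends continuously on $(y,s)$.

Let $F^\beta=\frac12\|y\|^2-\Phi^\beta$. With $\tau=1/\beta$,
\[
F^\beta=w^2\tau\log\int\exp\Big(\frac{s\langle y,a\rangle-s^2\|a\|^2/2}{w^2\tau}\Big)\mu(da)+w^2(\tau-1)\log m .
\]
This is jointly convex in $(y,\tau)$, being the perspective of a log-Laplace transform plus an affine function. So $F_*=\min_\beta F^\beta$ is convex in $y$.
By Brascamp--Lieb and Assumption~\ref{as:lc},
\[
\nabla_y^2F^\beta=\frac{\beta s^2}{w^2}\Cov(Q^\beta_{y,s})\preceq s\,\ell(s)I,\qquad\ell(s)=\min\{1/s,\,Ls/w^2\}.
\]
Thus the convex function $F_*$ is touched from above at every point by a function with Hessian at most $s\ell(s)I$.
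It follows that $F_*$ is differentiable, that its gradient is $s\ell(s)$-Lipschitz, and that this gradient is the gradient $sD_*$ of the touching function.
So $D_*$ is $\ell(s)$-Lipschitz, and the case $\beta=1$ shows the same for $D_\pop$.
Since $\exp\int_0^1\ell=\sqrt{eL}/w$, Gr\"onwall's inequality finishes the proof.
\end{proof}

For $0<s\le1$ and $y\in\Omega_s$, the function $\psi=\log N$ is concave, because $\mu$ is log-concave and $h$ is convex. Let $b$ be its right derivative at $r_0$, so that
\begin{equation}\label{eq:tangent}
\psi(r)\le-\log m+b(r-r_0)\qquad\text{for all }r .
\end{equation}
Taking $r=r_0+sn$ shows that $bsn\ge\log m$. Put
\[
\beta_0=\min\{1,w^2b\},\qquad\Delta_s=3\theta sn+1+\log(1+n),
\]
and note that $\int_\theta^1\Delta_r\,dr/r\le C\eps n$.

\begin{lemma}\label{lem:sandwich}
For $0<s\le1$ and $y\in\Omega_s$,
\[
\Phi_\pop\le\Phi_*\le\Phi_\ens\le\Phi_*+\Delta_s
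\qquad\text{and}\qquad
\Phi_\ens\le\Phi_\pop+(1-\beta_0)sn+\Delta_s .
\]
\end{lemma}

\begin{proof}
We have $\Phi_\pop=\Phi^1\le\Phi_*$.
For $\beta\le1$, subadditivity gives $\E(\frac1m\sum_ie^{-h(X_i)/w^2})^\beta\le m^{1-\beta}e^{\phi(\beta)}$. By Jensen's inequality, $\Phi^\beta\le\Phi_\ens$.

Let $M=\min_{r\ge r_0}(r-w^2\psi(r))$, attained at $r_1$.
By~\eqref{eq:growth}, $N(r_1+\theta sn)\ge\max\{N(r_1),m^{\theta-1}\}$.
By Chebyshev's inequality, outside an event of probability at most $4m^{-\theta}\le\theta$, at least $mN(r_1)/2$ training images lie in $B_{r_1+\theta sn}$. In that case $\Phi_S\le M+\theta sn+w^2\log2$.
In every case $\Phi_S\le r_-+sn\le M+sn$. Hence
\begin{equation}\label{eq:upperM}
\Phi_\ens\le M+2\theta sn+1 .
\end{equation}
For the lower bounds, split the following integral at $r_-+sn$, beyond which $N=1$:
\begin{equation}\label{eq:laplace}
e^{\phi(\beta)}=\frac\beta{w^2}\int_{r_-}^\infty e^{-\beta r/w^2}N(r)\,dr\le\Big(1+\frac{\beta sn}{w^2}\Big)\sup_re^{\psi(r)-\beta r/w^2}.
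\end{equation}
For $r_-\le r\le r_0$, inequality~\eqref{eq:tangent} gives
\[
r-w^2\psi(r)\ge r_0+w^2\log m-(1-\beta_0)(r_0-r)\ge M-(1-\beta_0)sn .
\]
Since $w^2\log(1+n/w^2)\le\log(1+n)$, the case $\beta=1$ of~\eqref{eq:laplace} yields $\Phi_\pop\ge M-(1-\beta_0)sn-\log(1+n)$.
Together with~\eqref{eq:upperM}, this proves the last inequality of the lemma. It also proves $\Phi_\ens\le\Phi_*+\Delta_s$ when $\beta_0=1$.

If $\beta_0<1$, take $\beta=\beta_0=w^2b$ in~\eqref{eq:laplace}. By~\eqref{eq:tangent}, the supremum is attained at $r_0$. Using $bsn\ge\log m$,
\[
\Phi_*\ge\Phi^{\beta_0}\ge r_0+w^2\log m-sn\,\frac{\log(1+bsn)}{bsn}\ge M-sn\,\frac{\log(1+\log m)}{\log m}\ge M-\theta sn .
\]
Now apply~\eqref{eq:upperM} again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:temper}]
The Lipschitz bound follows from Lemma~\ref{lem:star}, since $y_0=wz$.
By Lemma~\ref{lem:sandwich} and~\eqref{eq:cmp2}, $\|y^\ens_\theta-y^*_\theta\|^2\le2\int_\theta^1\Delta_r\,dr/r\le C\eps n$.
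With~\eqref{eq:cmp3} and Theorem~\ref{thm:inv}, this gives the first estimate.
The second follows from the first, because $x=G_*(T_*(x))$ and $\zeta$ is centered and independent of $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection, constants may depend on $w$, $\kappa$ and $L$.
Let $I(y,s)=\KL(Q^1_{y,s}\|\mu)=\phi'(1)-\phi(1)$.
Suppose that $y$ is within distance $\sqrt n$ of $\Omega_s$. Then $\|\nabla_ah\|\le2s\sqrt n$ on $K$, and Brascamp--Lieb gives $\phi''(\beta)\le4n/(\beta w^2)$ for all $\beta>0$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\phi(1+\delta)\le(1+\delta)\phi(1)+\delta I(y,s)+4\delta^2n/w^2\qquad\text{for }|\delta|\le1/2 .
\end{equation}

\begin{proof}[Proof of~\eqref{eq:below}]
By Theorem~\ref{thm:fail}, it suffices to find $v>0$ such that, for small $\eps$, the inequality $\info(x)\ge\log m+\kappa n$ implies $V(x)\ge v$. Fix such an $x$.
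On $\Omega_s$ we have $I\le-\phi(1)\le n/(2w^2)$, so $m\le e^{n/(2w^2)}$.
Let $g=\Phi_\ens-\Phi_\pop\ge0$. We bound the integral of $g$ along $y^\pop$ from both sides.

\emph{Lower bound.}
Choose $s$ with $I(y^\pop_s,s)\ge\log m+\kappa n$. Apply~\eqref{eq:taylor} there with $\delta=-\kappa w^2/8$. It gives
\[
g(y^\pop_s,s)\ge\Phi^{1+\delta}-\Phi^1\ge c_1n,\qquad c_1=\kappa^2w^4/16 .
\]
By~\eqref{eq:derivs}, $\|\nabla_yg\|\le\sqrt n$ everywhere, and $|\partial_sg|\le2n$ on $\Omega_s$. So $r\mapsto g(y^\pop_r,r)$ is $3n$-Lipschitz, and
\begin{equation}\label{eq:glower}
\int_0^1g(y^\pop_r,r)\,dr\ge c_1^2n/12 .
\end{equation}

\emph{Upper bound.}
Let $\sigma_r=\sigma(y^\ens_r,r)\le\sqrt n$.
At a point where $\beta_0<1$, inequality~\eqref{eq:tangent} is the hypothesis of Lemma~\ref{lem:condense} with $\beta=\beta_0$.
So $1-\beta_0\le C\sigma_r/\sqrt n$ at $(y^\ens_r,r)$, and Lemma~\ref{lem:sandwich} gives
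\[
g(y^\ens_r,r)\le Cr\sqrt n\,\sigma_r+\Delta_r .
\]
Splitting the integral at $r=V(x)^{1/3}$ and using Cauchy--Schwarz, we get $\int_0^1\sigma_r\,dr\le2\sqrt n\,V(x)^{1/3}$.
With $\xi=V(x)^{1/3}+\eps$, it follows that
\[
\int_\theta^1g(y^\ens_r,r)\,\frac{dr}r\le C\xi n .
\]
Since $g\ge0$, inequality~\eqref{eq:cmp2} gives $\|y^\ens_r-y^\pop_r\|^2\le C\xi n$ for $r\ge\theta$.
Use $\|\nabla_yg\|\le\sqrt n$ for $r\ge\theta$, and $g\le rn$ for $r<\theta$. This yields $\int_0^1g(y^\pop_r,r)\,dr\le C\sqrt\xi\,n$.

By~\eqref{eq:glower}, $\xi$ is bounded below by a positive constant. So is $V(x)$, once $\eps$ is small.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:above}]
With probability tending to one, $\|\zeta\|\le2\sqrt n$. Condition on such a $\zeta$, and on $X=x$ with $\info(x)\le\log m-\kappa n$. All estimates below are uniform in these choices.
Let $y=y^\pop$, and let $y'$ be the population trajectory with $y_0'=y_0+w\eta\zeta$. Neither depends on $S$. By Lemma~\ref{lem:star},
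\begin{equation}\label{eq:near}
\|y'_s-y_s\|\le2\sqrt{eL}\,\eta\sqrt n\qquad\text{for all }s .
\end{equation}
Within distance $\sqrt n$ of $\Omega_s$, the gradient $\nabla_yI=-s\Cov_{Q^1}(h,a)/w^4$ has norm at most $2\sqrt n/w^2$, by Cauchy--Schwarz and Brascamp--Lieb.
For small $\eta$, we therefore have $I\le\log m-\kappa n/2$ along both trajectories.

Fix a point on either trajectory, and let $U_i=e^{-h(X_i)/w^2-\phi(1)}$.
With $\delta=\kappa w^2/16$, inequality~\eqref{eq:taylor} gives $\E U_i^{1+\delta}\le m^\delta e^{-\delta\kappa n/4}$.
The inequality of \citet{vbe} states that $\E|\sum_iZ_i|^r\le2\sum_i\E|Z_i|^r$ for independent centered $Z_i$ and $1\le r\le2$.
With $r=1+\delta$, it gives, for every measurable $f:K\to[0,1]$,
\[
\E\Big|\frac1m\sum_iU_if(X_i)-\int f\,dQ^1\Big|\le Ce^{-cn}.
\]
The same bound holds with $\sum_iq_if(X_i)$ in place of the first sum, since the two differ by at most $|\frac1m\sum_iU_i-1|$.
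Apply this to $f(a)=a_j$ and $f(a)=a_ja_k$, integrate over $s$, and use~\eqref{eq:derivs} and Markov's inequality.
For some $c'>0$, with probability tending to one,
\[
\int_0^1\big(\|D_S-D_\pop\|+\|\nabla D_S-\nabla D_\pop\|_{\rm op}\big)\,ds\le e^{-c'n}
\]
along both $y$ and $y'$. Assume this event from now on.

Let $\tilde y$ be the trajectory of $D_S$ with $\tilde y_0=wT_S(x)+w\eta\zeta$, and let $d_s=\|\tilde y_s-y'_s\|$.
By~\eqref{eq:cmp1}, $d_0=\|y^S_0-y_0\|\le e^{-c'n}$.
The second derivative of $D_S$ is $s^2/w^4$ times a third central moment of the posterior, so $\nabla D_S$ is $n^{3/2}/w^4$-Lipschitz.
As long as $d_s\le w^4n^{-3/2}$, we thus have, for almost every $s$,
\[
\dot d_s\le\big(\|\nabla D_S(y_s',s)\|_{\rm op}+1\big)d_s+\|D_S-D_\pop\|(y'_s,s).
\]
The coefficient of $d_s$ has integral at most $\int_0^1\ell+2\le C$. Gr\"onwall's inequality gives $d_s\le Ce^{-c'n}$, so for large $n$ the condition $d_s\le w^4n^{-3/2}$ persists up to $s=1$.
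With~\eqref{eq:near}, we obtain $\rec\le2\sqrt{eL}\,\eta+Ce^{-c'n}$.
This is at most $4\sqrt L\,\eta$ for large $n$, because $2\sqrt e<4$ and eventually $\eta^2\ge\eps\ge1/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:product}}

\begin{proof}
(a) The tilts in Assumption~\ref{as:lc} are product measures on $K$, so both assumptions hold with a fixed $L$.
The population flow acts on each pixel separately. Hence $I(y_s^\pop,s)=\sum_j\iota(x_j,s)$, where $\iota$ is the same quantity in dimension one, a continuous function on $[0,1]^2$.
By the uniform law of large numbers,
\[
\frac{\info(X)}n\to\alpha_c=\max_{0\le s\le1}\int\iota(t,s)\,\nu(dt).
\]
This is positive because $\iota(t,1)>0$ for all $t$. Now apply Theorem~\ref{thm:main}.

(b) In dimension one with $\nu$ uniform, $\iota(t,1)$ is the negative differential entropy of a law of variance at most $w^2$. So $\iota(t,1)\ge\log(1/w)-\frac12\log(2\pi e)\ge\log(1/w)-\frac32$.
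By~\eqref{eq:dPhi}, $\Phi_\pop$ is nondecreasing in $s$ along its trajectories. Therefore
\[
\iota(t,s)\le\frac{\Phi_\pop(y_s^\pop,s)}{w^2}\le\frac{\Phi_\pop(t,1)}{w^2}=-\log\int_0^1e^{-(t-a)^2/(2w^2)}\,da\le-\log\Big(\frac w2e^{-1/8}\Big)\le\log\frac1w+1 .
\]

Finally, let $\log m=o(n)$, let $o_K$ be the center of $K$, and fix $x\in K$.
By Hoeffding's inequality and a union bound, with probability tending to one, all training images satisfy $\|x-X_i\|^2=\|x-o_K\|^2+n/12+o(n)$.
In that case $\Phi_S(x,1)=\frac12\|x-o_K\|^2+n/24+o(n)$.
For every unit vector $u$, Hoeffding's lemma gives
\[
\langle D_\ens-o_K,u\rangle\le\E\max_i\langle X_i-o_K,u\rangle\le\sqrt{(\log m)/2}.
\]
So $\|wT_\ens(x)-(x-o_K)\|=o(\sqrt n)$, and by Theorem~\ref{thm:inv} the same holds in probability for $T_S$.
Thus $\Lambda_S(x)/n\to1/24$ in probability, uniformly in $x$, and~\eqref{eq:liouville} gives the limit of $\geo_S(X)$.
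\end{proof}

\end{document}
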